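\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\Ltrue}{\mathcal{L}}
\newcommand{\Lemp}{\hat{\mathcal{L}}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\veps}{\bm{\epsilon}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sample Complexity Bound for\\
One Hidden Layer Equivariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

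\begin{abstract}
Behboodi and Cesa bound the generalization error of a one hidden layer group
convolutional network by $2b_xM_1M_2/\sqrt m$ plus a confidence term, where
$b_x,M_1,M_2$ bound the norms of the input and of the two layers. We give a
short proof of this theorem, with its stated constants, whose only external
ingredient is McDiarmid's inequality. The idea is to replace the norm constraint
on a filter by a quadratic penalty. The elementary contraction lemma then
removes the pooling and the activation, and what remains is to complete a
square. The proof also closes a gap: the original argument passes through a
Rademacher bound that fails on a sample of three points. The companion bounds
for general equivariant networks, weight sharing and local filters follow from
the same computation.
\end{abstract}

\section{Introduction}
A group convolutional network \cite{CW16} applies each of its filters to every
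transformed copy of the input. Its weight matrix therefore grows with the group,
and one would like a generalization bound that sees only the filters. The main
theorem of Behboodi and Cesa \cite[Theorem 4.1]{BC24} is such a bound for one
hidden layer. It allows nonlinear pooling, and it involves neither the size of
the group nor the number of channels.

Their argument turns the Rademacher sum into the norm of a vector indexed by
channels, squares it, peels the hidden layer, and applies the Ledoux--Talagrand
comparison theorem for convex functions of a supremum. We show that a scalar
computation with the most elementary form of contraction is enough.

\paragraph{Contributions.}
Our proof rests on one observation. If $S$ is positively homogeneous, then
\begin{equation}
\tfrac12\Big(\sup_{\norm{\vv}\le1}S(\vv)\Big)^2
=\sup_{\vv}\Big[S(\vv)-\tfrac12\norm{\vv}^2\Big].
\label{eq:idea}
\end{equation}
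A second moment is thus a first moment with an additive term, and additive terms
cost nothing in the contraction lemma. To obtain the stated constant, we put
independent signs on the sample and the ghost sample together, instead of
splitting them. We prove both tools, in a few lines each. The theorem is
recovered in full, including its data-dependent form. We also show by example
that the intermediate estimate in \cite{BC24} is false as stated, and we know of
no earlier complete proof with the constant $2$. The tools are in
Appendix~\ref{app:prelim}, the proof is in Appendix~\ref{app:proof}, and the
example is in Appendix~\ref{app:comparison}.

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius
norm of a matrix. A function $S$ is positively homogeneous if
$S(\lambda\vv)=\lambda S(\vv)$ whenever $\lambda\ge0$. The signs $\epsilon_i$
are uniform on $\{\pm1\}$ and independent of each other and of the data. For
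i.i.d.\ examples $(\vx_i,y_i)$ and a loss $\ell$, put
\[
\Ltrue(h)=\E\,\ell(h(\vx),y),\qquad
\Lemp(h)=\frac1m\sum_{i=1}^m\ell(h(\vx_i),y_i).
\]
Throughout, $\ell$ is $1$-Lipschitz in its first argument, $|\ell|\le1$, and
$\delta\in(0,1)$.

\section{Preliminaries}
\paragraph{Group Convolution.}
Let $G$ be a finite group, not necessarily Abelian. Inputs and filters are maps
$G\to\R^{c_0}$, regarded as vectors in $\R^{|G|c_0}$. Convolving $\vx$ with a
filter $\vv$ and summing over the input channels gives the signal
\[
g\mapsto\sum_{g'\in G}\vv(g^{-1}g')^\top\vx(g')=\ip{\vv}{\Pi_g\vx},
\qquad (\Pi_g\vx)(g'):=\vx(gg').
\]
Each $\Pi_g$ permutes coordinates, so $\norm{\Pi_g\vx}=\norm{\vx}$. We need
nothing else about the group.

\paragraph{The Network.}
Each of $c_1$ hidden channels consists of a convolution, a pointwise activation
$\sigma$, and the pooling map
$\bm z\mapsto\phi\big(\frac1{|G|}\sum_g\rho(z_g)\big)$. A vector
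$\vu\in\R^{c_1}$ combines the channels. With $\tau:=\rho\circ\sigma$ and
$\vw=(\vw_1,\dots,\vw_{c_1})$, the network is
\begin{equation}
h_{\vu,\vw}(\vx)=\sum_{j=1}^{c_1}u_jf_{\vw_j}(\vx),\qquad
f_{\vv}(\vx):=\phi\Big(\frac1{|G|}\sum_{g\in G}\tau(\ip{\vv}{\Pi_g\vx})\Big).
\label{eq:network}
\end{equation}

\section{Related Works}
\paragraph{Generalization of equivariant and convolutional networks.}
The theorem proved here is due to \cite{BC24}, which is the closest earlier
work. We keep its order of removing first $\phi$, then the group average, then
the activation. Norm-based bounds for shallow convolutional networks were given
earlier in \cite{VSS22}, and a PAC-Bayesian bound for equivariant networks in
\cite{BCC22}.

\paragraph{Norm-based bounds for generic networks.}
Reducing a homogeneous two-layer network to a single unit is standard
\cite{NTS15,Bach17,EMW19}. The unknown sign of the output weight then costs a
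factor of $2$. Golowich, Rakhlin and Shamir \cite[Lemma 1]{GRS18} showed how to
pay this factor inside a convex function, using the comparison theorem of
\cite[Section 4.2]{LT91}. We borrow their idea for the square, with
\eqref{eq:idea} taking the place of the comparison theorem.

\paragraph{Contraction and symmetrization.}
Neither of our two lemmas is new. Contraction with an additive term appears in
Meir and Zhang \cite{MZ03}. That paper and \cite{KST08} use convex duality, of
which completing the square is the simplest case, to bound Rademacher
complexities of linear classes. Bartlett and Mendelson \cite[Lemma 3]{BM02}
compared balanced signs with independent signs. Our symmetrization uses the
sign-flipping argument of Tolstikhin, Zhivotovskiy and Blanchard
\cite[Theorem 3]{TZB15}.

\section{Sample Complexity Bounds for Equivariant Networks}
The hypothesis space is
\[
\gH:=\{h_{\vu,\vw}:\norm{\vu}\le M_1,\ \norm{\vw}\le M_2\}.
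\]

\begin{theorem}[{\cite[Theorem 4.1]{BC24}}]
\label{thm:main}
Let $\sigma,\rho,\phi:\R\to\R$ be $1$-Lipschitz and positively homogeneous, and
let $\norm{\vx}\le b_x$ almost surely. With probability at least $1-\delta$,
every $h\in\gH$ satisfies
\begin{equation}
\Ltrue(h)\le\Lemp(h)+2\frac{b_xM_1M_2}{\sqrt m}
+4\sqrt{\frac{2\log(4/\delta)}{m}}.
\label{eq:main}
\end{equation}
For an arbitrary input distribution, the same holds with
$b_x=\max_{i\le m}\norm{\vx_i}$.
\end{theorem}

Appendix~\ref{app:main} proves the first assertion, with the smaller confidence
term $\sqrt{2/m}+\sqrt{2\log(1/\delta)/m}$. The second assertion is the
data-dependent form mentioned in a footnote of \cite{BC24}. It follows by
truncation in Appendix~\ref{app:data}.

\paragraph{The loss.}
In \cite{BC24} the hypothesis $|\ell|\le1$ is implicit: it enters through their
Theorem B.3, applied with $c=1$. It cannot be dropped. Take $G$ trivial,
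$c_0=c_1=1$, $\sigma=\rho=\phi=\mathrm{id}$, $\ell(t,y)=t$, inputs uniform on
$\{\pm1\}$, and $m=9$. With probability $2^{-8}$ all inputs agree, and then some
$h\in\gH$ has $\Ltrue(h)-\Lemp(h)=M_1M_2$. This violates \eqref{eq:main} for
fixed $\delta<2^{-8}$ and large $M_1M_2$.

\section{General Equivariant Networks, Weight Sharing and Local Filters}
The proof uses so little of the architecture that it also gives the following.

\begin{proposition}
\label{prop:general}
Let $\phi,\tau:\R\to\R$ be $1$-Lipschitz and positively homogeneous, and let
$T_1,\dots,T_N:\R^d\to\R^{d'}$ be linear maps with
$\frac1N\sum_l\norm{T_l\vx}^2\le\kappa^2\norm{\vx}^2$ for all $\vx$.
Theorem~\ref{thm:main} holds, with $\kappa M$ in place of $M_1M_2$, for the
class of all finite sums
\[
h(\vx)=\sum_ju_j\,\phi\Big(\frac1N\sum_{l=1}^N\tau(\ip{\vw_j}{T_l\vx})\Big),
\qquad \sum_j|u_j|\,\norm{\vw_j}\le M.
\]
\end{proposition}

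See Appendix~\ref{app:general} for the proof. Three further results of
\cite{BC24} are special cases with $\phi=\mathrm{id}$ and $\tau=\sigma$.

\paragraph{General equivariant networks.}
These have the form $\hat{\vu}^\top Q_2\,\sigma(Q_1\hat WQ_0\vx)$, with
orthogonal $Q_0,Q_1,Q_2$, $\norm{\hat{\vu}}\le M_1$ and $\norm{\hat W}\le M_2$.
Take $N=1$, $T_1=I$, $\vu=Q_2^\top\hat{\vu}$, and let the $\vw_j$ be the rows of
$Q_1\hat WQ_0$. Then $\kappa=1$ and $M=M_1M_2$ give \cite[Theorem 5.1]{BC24}.

\paragraph{Weight sharing.}
Here $h(\vx)=\frac1{|G|}\sum_{l=1}^{|G|}\sum_ju_j\sigma(\ip{\vv_{j,l}}{\vx})$,
where $\norm{\vu}\le M_1$ and the rows $\vv_{j,l}$ produced by the sharing
scheme satisfy $\sum_j\norm{\vv_{j,l}}^2\le(M_2^{w.s.})^2$ for each $l$. Take
$N=1$, $T_1=I$, and one unit for each pair $(j,l)$. Then $\kappa=1$ and
$M=M_1M_2^{w.s.}$ give \cite[Proposition 6.1]{BC24}.

\paragraph{Local filters.}
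Let $N=|G|$, and let $T_l$ extract the $l$th patch from every input channel. If
no coordinate lies in more than $O_\Phi$ patches, then
$\kappa=\sqrt{O_\Phi/|G|}$ and $M=M_1M_2$ give \cite[Proposition 7.1]{BC24}.

\section{Conclusion}
Each hypothesis of the theorem has one role. Homogeneity reduces the network to
a single penalized filter. The Lipschitz conditions reduce that filter to a
linear one. The architecture enters only through the mean of
$\norm{\Pi_g\vx}^2$ over the group, which is why equivariance, weight sharing
and locality can be treated together. Max pooling is not of the form
\eqref{eq:network}, and we do not address the separate bounds of \cite{BC24} for
max pooling or for deeper networks.

\appendix
\section{Mathematical Preliminaries}
\label{app:prelim}
Let $\Delta:=\sup_{h\in\gH}(\Ltrue(h)-\Lemp(h))$. The networks are continuous in
their parameters, so suprema over them are measurable.

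McDiarmid's inequality \cite{McD89} states that if a function of $m$ independent
variables changes by at most $c$ when any one variable is changed, then with
probability at least $1-\delta$ it exceeds its mean by at most
$c\sqrt{m\log(1/\delta)/2}$. For $\Delta$ we may take $c=2/m$. Hence, with
probability at least $1-\delta$,
\begin{equation}
\Delta\le\E\Delta+\sqrt{2\log(1/\delta)/m}.
\label{eq:mcd}
\end{equation}

\begin{lemma}[Symmetrization]
\label{lem:sym}
For $2m$ i.i.d.\ examples,
\[
m\,\E\Delta\le\E\sup_{h\in\gH}\sum_{i=1}^{2m}\epsilon_i\,\ell(h(\vx_i),y_i)
+\sqrt{2m}.
\]
\end{lemma}
\begin{proof}
Let $F(\veps)$ be the expectation of this supremum over the data, with the signs
fixed. If exactly $m$ signs are positive, moving the expectation over those $m$
examples inside the supremum gives $F(\veps)\ge m\,\E\Delta$. Any sign vector
can be brought to this form by $\frac12|\sum_i\epsilon_i|$ flips, and each flip
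changes $F$ by at most $2$. So $m\,\E\Delta\le F(\veps)+|\sum_i\epsilon_i|$ for
every $\veps$. Average over $\veps$ and use $\E|\sum_i\epsilon_i|\le\sqrt{2m}$.
\end{proof}

\begin{lemma}[Contraction]
\label{lem:con}
Let $A,t_1,\dots,t_n$ be real functions on a nonempty set, and let
$\psi_1,\dots,\psi_n:\R\to\R$ be $1$-Lipschitz. Then
\[
\E\sup_\theta\Big[A(\theta)+\sum_{i=1}^n\epsilon_i\psi_i(t_i(\theta))\Big]
\le\E\sup_\theta\Big[A(\theta)+\sum_{i=1}^n\epsilon_it_i(\theta)\Big].
\]
\end{lemma}
\begin{proof}
For $n=1$, twice the left side is
\[
\sup_{\theta,\theta'}
\big[A(\theta)+A(\theta')+\psi_1(t_1(\theta))-\psi_1(t_1(\theta'))\big]
\le\sup_{\theta,\theta'}
\big[A(\theta)+A(\theta')+|t_1(\theta)-t_1(\theta')|\big].
\]
By symmetry in $\theta,\theta'$ the absolute value can be dropped, which leaves
twice the right side. For general $n$, remove one $\psi_i$ at a time,
conditioning on the other signs and absorbing their terms into $A$.
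\end{proof}

\section{Proof of the Main Theorem}
\label{app:proof}
\subsection{Bounded Inputs}
\label{app:main}
Fix $\vx_1,\dots,\vx_{2m}$ of norm at most $b_x$, and define
\[
S(\vv):=\sum_{i=1}^{2m}\epsilon_if_{\vv}(\vx_i),\qquad
Z:=\max_{\norm{\vv}=1}|S(\vv)|,\qquad
Q(\veps):=\sup_{\vv}\Big[S(\vv)-\tfrac12\norm{\vv}^2\Big]\ge0.
\]
Since $S$ is positively homogeneous, every $h\in\gH$ satisfies
\begin{equation}
\sum_i\epsilon_ih(\vx_i)=\sum_ju_jS(\vw_j)
\le Z\sum_j|u_j|\,\norm{\vw_j}\le M_1M_2Z.
\label{eq:one}
\end{equation}
If the unit vector $\vv_*$ attains $Z$, the choice $\vv=Z\vv_*$ shows that
$Q(\veps)$ or $Q(-\veps)$ is at least $\frac12Z^2$. Thus
$Z^2\le2Q(\veps)+2Q(-\veps)$, and $\E Z^2\le4\,\E Q$.

To bound $\E Q$, use Lemma~\ref{lem:con} with $A(\vv)=-\frac12\norm{\vv}^2$ to
remove $\phi$. Move the group average outside the supremum, use the lemma again
to remove $\tau$, and complete the square:
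\begin{align}
\E Q&\le\frac1{|G|}\sum_{g}\E\sup_{\vv}
\Big[\sum_i\epsilon_i\tau(\ip{\vv}{\Pi_g\vx_i})-\tfrac12\norm{\vv}^2\Big]
\notag\\
&\le\frac1{|G|}\sum_{g}\E\sup_{\vv}
\Big[\Big\langle\vv,\sum_i\epsilon_i\Pi_g\vx_i\Big\rangle
-\tfrac12\norm{\vv}^2\Big]\notag\\
&=\frac1{2|G|}\sum_{g}\E\Big\lVert\sum_i\epsilon_i\Pi_g\vx_i\Big\rVert^2
=\frac1{2|G|}\sum_{g}\sum_{i=1}^{2m}\norm{\Pi_g\vx_i}^2\le mb_x^2.
\label{eq:square}
\end{align}
Therefore $\E Z\le2b_x\sqrt m$. Now apply Lemma~\ref{lem:sym}, remove the loss
by Lemma~\ref{lem:con} (given the data, with $A=0$ and
$\psi_i=\ell(\cdot,y_i)$), and use \eqref{eq:one}. This gives
\begin{equation}
\E\Delta\le2\frac{b_xM_1M_2}{\sqrt m}+\sqrt{\frac2m}.
\label{eq:mean}
\end{equation}
Since $\log(4/\delta)>1$, \eqref{eq:mcd} and \eqref{eq:mean} imply
\eqref{eq:main}. \qed

\subsection{The Data-Dependent Form}
\label{app:data}
Put $a=\log(2/\delta)/m$. If $a\ge1/8$, then \eqref{eq:main} holds because
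$\Delta\le2$. Otherwise $4a\le\sqrt{2a}$. Choose a quantile $r\ge0$ with
$\Prob(\norm{\vx}>r)\le a\le\Prob(\norm{\vx}\ge r)$, and replace every input of
norm greater than $r$ by $0$. Uniformly in $h$, this changes $\Ltrue(h)$ by at
most $2a$, and $\Lemp(h)$ by at most twice the fraction of examples affected. So
it changes $\E\Delta$ by at most $4a$. Apply \eqref{eq:mean} to the truncated
distribution and \eqref{eq:mcd} to the original one. With probability at least
$1-\delta/2$,
\[
\Delta\le2\frac{rM_1M_2}{\sqrt m}+\sqrt{\frac2m}+4a+\sqrt{2a}
\le2\frac{rM_1M_2}{\sqrt m}+3\sqrt{\frac{2\log(4/\delta)}m}.
\]
Finally, $r\le\max_{i\le m}\norm{\vx_i}$ except with probability at most
$(1-a)^m\le\delta/2$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}
\label{app:general}
Replace the average over the $\Pi_g$ by the average over the $T_l$. Then
\eqref{eq:one} ends with $MZ$, and \eqref{eq:square} ends with
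$m\kappa^2b_x^2$. No other step uses the weight constraints or any property of
the $\Pi_g$. \qed

\section{Comparison with Other Existing Proofs}
\label{app:comparison}
\paragraph{Comparison with \cite{BC24}.}
The original proof occupies Appendices C.1 and C.5 of that paper, with a step
taken from C.2. It relies on peeling a vector of channels, on the comparison
theorem for increasing convex functions of a supremum, and on a generalization
bound in terms of the empirical Rademacher complexity. The last two are quoted
there without proof. Our argument uses none of the three: \eqref{eq:one} replaces
the first, Lemma~\ref{lem:con} the second, and Lemma~\ref{lem:sym} with
\eqref{eq:mcd} the third.

\paragraph{A three-point example.}
The estimate from which \cite{BC24} deduces the theorem is
\begin{equation}
\E_{\veps}\sup_{h\in\gH}\sum_{i=1}^m\epsilon_ih(\vx_i)\le b_xM_1M_2\sqrt m.
\label{eq:false}
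\end{equation}
Its derivation applies contraction to a squared sum, although $t\mapsto t^2$ is
not increasing on $\R$, and \eqref{eq:false} can fail. Take $G$ trivial,
$c_0=2$, $c_1=1$, $b_x=M_1=M_2=1$, $\sigma(t)=|t|$ and $\rho=\phi=\mathrm{id}$.
Then $\gH$ contains $\pm|\ip{\vv}{\cdot}|$ for every unit vector $\vv$. Let
$\vx_1,\vx_2,\vx_3$ be unit vectors in the plane at mutual angles $2\pi/3$. If
the three signs agree, $\vv=\vx_1$ shows that the supremum is at least
$1+\frac12+\frac12=2$. Otherwise, take $\vv$ orthogonal to the point with the
minority sign. The supremum is then at least
$\frac{\sqrt3}2+\frac{\sqrt3}2=\sqrt3$. So the left side of \eqref{eq:false} is
at least $\frac14\cdot2+\frac34\sqrt3>\sqrt3$.

Restoring the factor $2$ under the square, as in \cite[Lemma 1]{GRS18}, turns
the leading constant of the theorem into $2\sqrt2$. Lemma~\ref{lem:sym} recovers
the lost $\sqrt2$, because it produces one sum of length $2m$ where the usual
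symmetrization produces two sums of length $m$.

\paragraph{Comparison with the standard two-layer argument.}
The usual proof for fully connected networks, as in \cite[Lemma B.3]{EMW19}, can
be adapted to \eqref{eq:network}. It loses a factor of $2$ in symmetrization and
another for the sign of the output weight. It therefore gives \eqref{eq:main}
only with $4b_xM_1M_2/\sqrt m$. The proof above uses equally elementary tools
and reduces each of these factors to $\sqrt2$.

\end{document}
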